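# Exact penalization in level set methods with several known values: triple junctions and the Lorentz norm $L_{2,1}$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Piecewise constant level set methods force a parameter to take known values by means of a constraint, which is then moved into a sharp augmented Lagrangian. We ask when this Lagrangian is exact if the values are vectors that do not lie on one line. The domain is a box in $\mathbb R^d$, $d\ge2$.

The main result is a rounding inequality for an arbitrary finite set $\mathcal C\subset\mathbb R^m$. Every BV map can be replaced by a $\mathcal C$-valued one so that the increase in Euclidean total variation, plus the $L_1$-distance moved, is at most a constant times the $L_{2,1}$-norm of the distance to $\mathcal C$. Unless $\mathcal C$ is collinear, no weaker rearrangement invariant norm has this property.

For forward operators that are Lipschitz on $L_1$, it follows that a constraint vanishing to order $s$ and measured in $L_q$ gives an exact penalty if $s\le1$, $q\ge2$ and $(s,q)\ne(1,2)$. If a regularized solution has a $C^1$ triple junction with non-collinear values, there are no other exact pairs. The excluded corner is the choice of Agnelli, De Cezaro and Leitão (2018 *Inverse Problems* **34** 125003). For it, such a junction leaves a positive gap at every penalty factor $\mu$, and the logarithm of this gap is of order $-\mu^2$.

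Keywords: ill-posed problems, level-set approach, augmented Lagrangian, exact penalty, vectorial total variation, triple junction

## 1. Introduction

We consider the recovery of a parameter $u:\Omega\to\mathbb R^m$ from noisy data $y^\delta$ for an operator equation $F(u)=y$. The parameter is known to take its values in a finite set $\mathcal C=\{c^1,\dots,c^n\}$. One may think of $n$ materials, each described by $m$ coefficients.

In the *piecewise constant level set* (PCLS) approach one writes $u=P_{pc}(\phi)$ and encodes this information in an equation $\mathcal K(\phi)=0$. The model case is $\phi=(\phi_1,\dots,\phi_{n-1})$ with
$$P_{pc}(\phi)=c^1+\sum_i\phi_i\,(c^{i+1}-c^1),\qquad \mathcal K(\phi)=\phi\otimes\phi-\operatorname{diag}\phi. \tag{1}$$
Regularized solutions are defined by
$$\begin{cases}\min\ \mathcal F_\alpha(\phi):=\|F(P_{pc}(\phi))-y^\delta\|_Y^2+\alpha\big(\|\phi\|_{L_4}^4+\beta|P_{pc}(\phi)|_{\mathtt{BV}}\big)\\ \text{s.t. }\ \mathcal K(\phi)=0,\end{cases} \tag{2}$$
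and are computed from the sharp Lagrangian
$$\mathcal L_\alpha(\phi;\lambda,\mu):=\mathcal F_\alpha(\phi)+\langle\lambda,\mathcal K(\phi)\rangle+\mu\|\mathcal K(\phi)\|_{L_q}. \tag{3}$$

For $n=2$, $m=1$ and $q=2$ we have $\mathcal K(\phi)=\phi(\phi-1)$, and this is the method of Agnelli, De Cezaro and Leitão [1]. Their analysis rests on *exactness*: for some finite $(\lambda,\mu)$, the minimizers of (3) are the solutions of (2). They indicate that more values can be treated similarly. They also regard the choice between $\phi(\phi-1)$ and the earlier constraint $\sqrt{|\phi||\phi-1|}$ of [9] as a matter of numerical convenience [1, remark 1].

We ask whether these two constraints remain interchangeable when the values are not collinear. They do not. The obstruction lies in the total variation, at the places where three values meet.

### 1.1. Review of exactness and rounding results

Exact penalty representations are studied abstractly in [4, 18], and are asserted for two-valued PCLS problems in [1, 8, 9]. For scalar functions, the coarea formula allows thresholding without any increase of the total variation. This is the basis of the exact relaxations in [5, 7].

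No such thresholding is available for vector-valued functions, and convex relaxations of partition problems need not be tight [6]. The closest general result that we know is due to Lellmann, Lenzen and Schnörr [12]. They round simplex-valued maps at the price of a fixed multiplicative factor, which is 2 for the tight relaxation of the Potts model. Exactness requires a different kind of bound: the factor must be 1, and the additive error must be controlled by the violation of the constraint.

### 1.2. Remarks on junctions

- The mechanism is familiar from wet foams, where a little liquid at a junction lowers the energy. Planar wet minimizers are described by Brakke and Morgan [3] and by Novack [17]. Wellington [20] proves convergence of wet to dry minimal energies in all dimensions. These works concern sets, whereas a level set function may deviate from its values by all amplitudes at once. The superposition of amplitudes is what defeats $L_2$.
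- To count junctions we use the method of Naber and Valtorta [15, 16], with a smoothed density as in [10] and the discrete Reifenberg theorem in the form of [14]. Our minimizers are not partitions, so we give this argument in full.
- Away from junctions we adapt the elimination of small phases due to White [21] and Leonardi [13].

### 1.3. Main contributions

- We prove a rounding inequality for vector-valued BV maps on a box, with factor 1 and an $L_{2,1}$ error (theorem 1). It holds for every finite $\mathcal C$ in the case of the Euclidean total variation, and under a non-degeneracy condition for componentwise variants.
- We show that $L_{2,1}$ is optimal for every non-collinear $\mathcal C$ in the Euclidean case, and for the Potts model with $n\ge3$ (theorem 9).
- For Lipschitz $F$, we determine which orders of the constraint and which exponents $q$ make (3) exact in the presence of a triple junction. In the borderline case we bound the gap from both sides (theorem 11).

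### 1.4. Outline

Section 2 contains the assumptions and definitions. The rounding inequality is proved in section 3, and its optimality in section 4. Section 5 treats the augmented Lagrangian, and section 6 concludes. The counting estimate is proved in appendix A.

## 2. The PCLS approach with several values

Split $\mathbb R^m=\mathbb R^{m_1}\times\dots\times\mathbb R^{m_\ell}$ into blocks and put
$$\|z\|:=\sum_{l}|z_l|,\qquad J(u;U):=\sum_l|Du_l|(U),\qquad |u|_{\mathtt{BV}}:=J(u;\Omega).$$
Here $|\cdot|$ is the Euclidean norm for vectors and the Frobenius norm for matrices. Thus $\ell=1$ gives the Euclidean total variation and $\ell=m$ the componentwise one. Distances and $L_1$-norms of $\mathbb R^m$-valued quantities refer to $\|\cdot\|$, and $\varrho:=\operatorname{dist}(\cdot,\mathcal C)$. For standard facts on BV we refer to [2].

The Lorentz norm is
$$\|f\|_{2,1}:=\int_0^\infty|\{|f|>t\}|^{1/2}\,dt .$$
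It satisfies $\|f\|_{L_1}\le|\{f\neq0\}|^{1/2}\|f\|_{2,1}$.

**Main assumptions:**

**(A1)** $\Omega\subset\mathbb R^d$, $d\ge2$, is a bounded open rectangular box.

**(A2)** $\mathcal C$ has $n\ge2$ elements. If $a,b,c\in\mathcal C$ and $\|a-c\|+\|c-b\|=\|a-b\|$, then $c$ lies on the segment $[a,b]$.

**(A3)** $P_{pc}:\mathbb R^N\to\mathbb R^m$ is an affine surjection that maps a finite set $Z$ bijectively onto $\mathcal C$.

**(A4)** $F$ is a Lipschitz map from $L_1(\Omega;\mathbb R^m)$ to a Banach space $Y$, and $\alpha,\beta>0$.

Sections 3 and 4 use only (A1) and (A2). For $\ell=1$ the segment condition in (A2) is automatic, and (1) satisfies (A3) once $\mathbb R^m$ is identified with the affine hull of $\mathcal C$. Condition (A2) also holds for the *Potts model*, in which $\ell=m=n$ and $\mathcal C$ is the standard basis. There $|\cdot|_{\mathtt{BV}}$ is the sum of the perimeters of the phases.

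**Definition 1.** Let $d_Z:=\operatorname{dist}(\cdot,Z)$.

1. A continuous map $\mathcal K$ from $\mathbb R^N$ to a Euclidean space is a *constraint of order* $s>0$ if $|\mathcal K|\ge c\min(1,d_Z)^s$ everywhere and $|\mathcal K|\le Cd_Z^s$ on $\{d_Z\le1\}$, for some $c,C>0$.
2. A function $\phi$ is *admissible* if $\phi\in L_4\cap\mathtt{BV}(\Omega;\mathbb R^N)$. It is *feasible* if moreover $\phi\in Z$ a.e. We write $M_p$ for the minimum of $\mathcal F_\alpha$ over feasible functions, which exists by BV compactness.
3. For $1\le q<\infty$, $\lambda\in L_{q'}$ and $\mu\ge0$, let $Q(\lambda,\mu)$ be the infimum of (3) over admissible $\phi$. We set $\mathcal L_\alpha=+\infty$ if $\mathcal K(\phi)\notin L_q$.
4. The multiplier $\lambda$ *supports an exact penalty representation* if, for all large $\mu$, $Q(\lambda,\mu)=M_p$ and the minimizers of (3) are the solutions of (2).

The constraint in (1) has order 1, because it grows at infinity and its differential is injective at each zero. The square root of its modulus has order $1/2$.

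**Definition 2.** A function $v\in\mathtt{BV}(\Omega;\mathcal C)$ has a *triple junction* if there is a $C^1$ diffeomorphism $\Phi$ from a neighbourhood of $0$ onto an open subset of $\Omega$, with $D\Phi(0)$ orthogonal, such that $v(\Phi(x))=v_0(x_1,x_2)$. Here $v_0$ is constant on each of three sectors that partition $\mathbb R^2$, and its three values are not collinear.

For equal interface costs, such junctions are the standard singularities of area minimizing partitions [19].

## 3. A rounding inequality

**Theorem 1 (Rounding).** *Assume (A1) and (A2). There is a constant $C$ such that, for every $u\in\mathtt{BV}(\Omega;\mathbb R^m)$ and every $\Lambda\ge1$, some $v\in\mathtt{BV}(\Omega;\mathcal C)$ satisfies*
$$|v|_{\mathtt{BV}}+\Lambda\|v-u\|_{L_1}\le|u|_{\mathtt{BV}}+C\Lambda\|\varrho(u)\|_{2,1}. \tag{4}$$

We obtain $v$ as a limit of minimizers of problems with increasingly steep potentials. The main point is that a minimizer for a potential of slope $\kappa$ is essentially $\mathcal C$-valued outside a set of volume $O(\kappa^{-2})$.

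We may assume $d\ge3$. Indeed, for $d=2$ we apply the result to $u(x_1,x_2)$ on $\Omega\times(0,1)$, and take a slice of $v$ on which the left-hand side of (4) does not exceed its mean.

Fix a product $\mathcal B\supset\mathcal C$ of closed balls, one in each block, and let $T:=\max_{\mathcal B}\varrho$. The blockwise projection $\pi$ onto $\mathcal B$ satisfies
$$|\pi u|_{\mathtt{BV}}\le|u|_{\mathtt{BV}},\qquad\varrho(\pi u)\le\min(T,\varrho(u)),\qquad\|\pi u-u\|\le\varrho(u). \tag{5}$$
Hence we may also assume that $u$ takes its values in $\mathcal B$.

### 3.1. Almost minimizers

Let $\kappa,\tau>0$ and $\omega(t):=\max(t,\,t^{3/2}\tau^{-1/2})$. Let $W:\mathcal B\to[0,\infty)$ be continuous, with
$$W=0\ \text{ on }\mathcal C,\qquad W\ge\kappa\,\omega(\varrho). \tag{6}$$
Put $E(w;U):=J(w;U)+\int_UW(w)$. We call $w\in\mathtt{BV}_{loc}(\mathbb R^d;\mathcal B)$ an *almost minimizer* if
$$E(w;B)\le E(w';B)+\|w-w'\|_{L_1}$$
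for every ball $B$ and every $w'\in\mathtt{BV}_{loc}(\mathbb R^d;\mathcal B)$ that agrees with $w$ outside a compact subset of $B$.

In sections 3.1 and 3.2 and in appendix A, $w$ is an almost minimizer. Constants there never depend on $w$, $W$, $\kappa$ or $\tau$.

Consider the measures $\sigma:=J(w;\cdot)$ and $e:=E(w;\cdot)$. Write $Dw_l=G_l|Dw_l|$ and $|Dw_l|=\theta_l\sigma$, and let $G$ be the $m\times d$ matrix with row blocks $\sqrt{\theta_l}\,G_l$. Then $|G|=1$ $\sigma$-a.e. For $\xi\in\mathbb R^d$ put $[\xi]_z:=|G(z)\xi|$. This is a seminorm in $\xi$, bounded by $|\xi|$. By Cauchy–Schwarz, $\sum_l|D_\xi w_l|\le[\xi]\,\sigma$.

**Lemma 2.** *We have $e(B_r(x))\le Cr^{d-1}$ for $r\le1$. Moreover, there is a $C^1$ function $\Theta(x,r)$ on $\mathbb R^d\times(0,1]$, nondecreasing in $r$, with $0<\Theta\le C$, such that*
$$\int_{B_r(x)}[z-x]_z^2\,d\sigma(z)\le Cr^{d+1}\Delta(x,r),\qquad\Delta(x,r):=\Theta(x,4r)-\Theta(x,2r), \tag{7}$$
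*for $r\le1/4$, and*
$$|\xi\cdot\nabla_x\Theta(x,r)|\le Cr^{-d}\int_{B_r(x)}[\xi]\,d\sigma+C|\xi|. \tag{8}$$

**Proof.** The first bound follows on replacing $w$ by $c^1$ in $B_r(x)$.

Let $\Phi_t$ be the flow of a smooth compactly supported field $X$, and let $w_t=w\circ\Phi_t^{-1}$. On a large ball, the variation of the $l$th block of $w_t$ is $\int|G_l(D\Phi_t)^{-1}|\det D\Phi_t\,d|Dw_l|$. Also $\|w_t-w\|_{L_1}\le(|t|+o(t))\int|X|\,d\sigma$. Differentiating at $t=0$ gives
$$\Big|\int\operatorname{div}X\,de-\int G:(G\,DX)\,d\sigma\Big|\le\int|X|\,d\sigma. \tag{9}$$
By approximation, this holds for all $X\in C^1_c$.

Let $\eta(y)=(1-|y|^2)_+^2$, write $y=(z-x)/r$, and set
$$\Theta(x,r):=r^{1-d}\int\eta(y)\,de(z)+C_0r.$$
For $X=\eta(y)(z-x)$ we have $DX=\eta I-4(1-|y|^2)_+\,y\otimes y$. If $C_0$ is large, (9) and $e\ge\sigma$ give
$$r\partial_r\Theta=r^{1-d}\int(\eta-\operatorname{div}X)\,de+C_0r\ \ge\ 4r^{1-d}\int(1-|y|^2)_+[y]_z^2\,d\sigma .$$
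This proves monotonicity, and integration over radii from $2r$ to $4r$ gives (7).

For $X=\eta(y)\xi$ we have $\xi\cdot\nabla_x\Theta=-r^{1-d}\int\operatorname{div}X\,de$ and $|G:(G\,DX)|\le Cr^{-1}[\xi]$. Thus (9) gives (8). □

We measure how far $w$ is from a function of one variable by
$$\mathcal T(x,r):=\min_V\ r^{1-d}\int_{B_r(x)}|G\,\Pi_V|^2\,d\sigma .$$
Here $V$ runs over the linear hyperplanes and $\Pi_V$ is the orthogonal projection. Given $\varepsilon>0$, let
$$S_h:=\{x:\ \mathcal T(x,r)\ge\varepsilon\ \text{ for all } r\in[h,1]\},$$
with $S_h=\mathbb R^d$ for $h>1$.

**Proposition 3.** *For $0<h\le2$, every $h$-separated subset of $S_h$ contained in a unit ball has at most $C_\varepsilon h^{2-d}$ points.*

The proof is given in appendix A.

### 3.2. Decay away from the junctions

**Lemma 4.** *There are $\varepsilon,\gamma\in(0,1)$ and $K\ge1$ such that, if $K/\kappa\le r\le1$ and $\mathcal T(x,r)<\varepsilon$, then*
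$$\int_{B_{\gamma r}(x)}\varrho(w)\le\tau r^d\exp(-\gamma\kappa r).$$

**Proof.** *Step 1: two values dominate.* Let $\varepsilon_1>0$. We claim that, for suitable $\varepsilon$, $\gamma_1$ and $K$, the hypotheses provide $R\in[\gamma_1r,r]$ and distinct $a,b\in\mathcal C$ with
$$\int_{B_R(x)}\operatorname{dist}(w,\{a,b\})\le\varepsilon_1R^d. \tag{10}$$

Otherwise take counterexamples with $\varepsilon=\gamma_1=1/j$ and $K=j$, and rescale them to the unit ball. By lemma 2 and (6), the rescaled maps are bounded in BV, and their distance to $\mathcal C$ tends to zero in $L_1$. Their derivatives along a hyperplane $V_j$ have mass $O(j^{-1/2})$. A subsequence therefore converges in $L_1$ to a $\mathcal C$-valued BV function of one linear coordinate. Such a function takes at most two values in some ball about the origin. This gives (10) for large $j$, a contradiction.

*Step 2: two auxiliary functions.* Let $\mathcal C_0=\mathcal C\cap[a,b]$, $\mathcal C_1=\mathcal C\setminus\mathcal C_0$, $D=\|a-b\|$ and $\varrho_0=\operatorname{dist}(\cdot,\mathcal C_0)$. We construct $\gamma_0>0$ and a 1-Lipschitz function $f:\mathbb R^m\to[0,D]$ such that

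- $f(c)=\|c-a\|$ for $c\in\mathcal C_0$;
- $f$ is constant on $\{\|z-c\|\le2\gamma_0\}$ for each $c\in\mathcal C_1$.

If $\mathcal C_1$ is empty, take $f=\min(\|\cdot-a\|,D)$. Otherwise (A2) gives, for each $c\in\mathcal C_1$, a number $t_c\in(0,D)$ with $D-\|c-b\|<t_c<\|c-a\|$. The function
$$z\mapsto\max\{D-\|z-b\|,\ \min\{t_c,\|z-a\|\}\}$$
is 1-Lipschitz, equals $\|z-a\|$ on $[a,b]$, and is constant near $c$. The mean $\bar f$ of these functions thus satisfies $|\bar f(z)-\bar f(c)|<\|z-c\|$ for all $c\in\mathcal C_1$ and $z\ne c$.

For small $\gamma_0$, the balls $\{\|z-c\|\le2\gamma_0\}$, $c\in\mathcal C_1$, are disjoint and miss $\mathcal C_0$. The function equal to $\bar f$ on $\mathcal C_0$ and to $\bar f(c)$ on the ball about $c$ is then still 1-Lipschitz. Extend it by McShane's formula and truncate to obtain $f$.

Let $g=(\gamma_0-\operatorname{dist}(\cdot,\mathcal C_1))_+$, with $g=0$ if $\mathcal C_1$ is empty. On $\mathcal B$,
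$$g\le\varrho_0\le C\big(\chi_{\{g>\gamma_0/2\}}+\varrho\big). \tag{11}$$
For every ball $B$ with $\sigma(\partial B)=0$,
$$|D(f\circ w)|(B)+|D(g\circ w)|(B)\le\sigma(B). \tag{12}$$
For smooth $w$ this holds pointwise, since $f$ and $g$ are 1-Lipschitz and near each point one of them is constant. The general case follows by mollification and lower semicontinuity.

*Step 3: thresholding.* List $\mathcal C_0$ in order as $a=a_0,a_1,\dots,b$, and put $p_i=\|a_i-a\|$. For $t\in(0,1)$ define the $\mathcal C_0$-valued function
$$v^t:=a+\sum_i(a_i-a_{i-1})\,\chi_{\{f(w)>p_{i-1}+t(p_i-p_{i-1})\}} .$$
The coarea formula and the identity $\int_0^1\|v^t-a_i\|\,dt=|f(w)-f(a_i)|$ give
$$\int_0^1J(v^t;B)\,dt\le|D(f\circ w)|(B),\qquad\int_0^1\|v^t-w\|\,dt\le2\varrho_0(w). \tag{13}$$

Let $V(\rho)=\int_{B_\rho}\varrho_0(w)$, all balls being centred at $x$. Replace $w$ by $v^t$ in $B_\rho$, use almost minimality, and average over $t$. For a.e. $\rho$, the new jump across $\partial B_\rho$ costs at most $2V'(\rho)$ on average. By (12) and (13),
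$$|D(g\circ w)|(B_\rho)+\int_{B_\rho}W(w)\le2V'(\rho)+2V(\rho).$$
Let $A_\rho=B_\rho\cap\{g(w)>\gamma_0/2\}$. The Sobolev inequality for $g(w)\chi_{B_\rho}$, together with (6) and (11), yields
$$|A_\rho|^{\frac{d-1}d}+\kappa\int_{B_\rho}\omega(\varrho(w))\le C(V'+V),\qquad V\le C\Big(|A_\rho|+\int_{B_\rho}\varrho(w)\Big).$$

*Step 4: a differential inequality.* Put $y(t)=R^{-d}V(tR)$ for $t\in[\frac12,1]$. Then $y\le\varepsilon_1$ by (10). One of the two terms that bound $V$ is at least $cV$. Using Jensen's inequality for $\omega$ in the second case, we get
$$\min\{y^{\frac{d-1}d},\ \kappa R\,\omega(y)\}\le C(y'+y).$$
If $\varepsilon_1$ is small and $\kappa R$ is large, the term $Cy$ can be absorbed. Then $y'$ is at least $c_0$ times this minimum, for a fixed $c_0>0$.

We may suppose $y(\frac12)>0$. Since $\int_\tau^\infty dt/\omega(t)=2$, separation of variables gives
$$\frac{c_0}2\le d\,\varepsilon_1^{1/d}+\frac{2+\log_+(\tau/y(\frac12))}{\kappa R}.$$
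Fix $\varepsilon_1$ with $d\varepsilon_1^{1/d}\le c_0/4$, and enlarge $K$ so that $\kappa R\ge16/c_0$. Then $y(\frac12)\le\tau\exp(-c_0\kappa R/8)$. Since $\varrho\le\varrho_0$ and $R\ge\gamma_1r$, the lemma follows. □

**Proposition 5.** *For every unit ball $B$,*
$$\int_B\min(\varrho(w),\tau)\le C\tau\kappa^{-2}.$$

**Proof.** Take $\varepsilon,\gamma,K$ from lemma 4. We may assume $\kappa>K$. Put $h_j=2^jK/\kappa$. By proposition 3, $|S_{h_0}\cap B|\le Ch_0^2$.

Let $h_j\le1$. By the same proposition, the set $B\cap S_{h_{j+1}}\setminus S_{h_j}$ is covered by $Ch_j^{2-d}$ balls of radius $\gamma h_j$ centred in this set. Each centre $x$ has $\mathcal T(x,r)<\varepsilon$ for some $r\in[h_j,2h_j)$ with $r\le1$. Lemma 4 now gives
$$\int_B\min(\varrho(w),\tau)\le C\tau h_0^2+C\tau\sum_{j\ge0}h_j^2\exp(-\gamma K2^j)\le C\tau\kappa^{-2}.\qquad\square$$

### 3.3. Proof of theorem 1

We first adapt a potential to the distribution of $\varrho(u)$. Let $a(t)=|\{\varrho(u)>t\}|^{1/2}$ and $\mathcal N=\int_0^\infty a=\|\varrho(u)\|_{2,1}$. If $\mathcal N=0$, take $v=u$. Otherwise put
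$$h(t):=t^{-1/2}\Big(\mathcal N+\int_{t/2}^\infty r^{-1/2}a(r)\,dr\Big),\qquad p(t):=\frac{\Lambda}{h(t)}.$$
Since $a$ is nonincreasing, $h\ge a/2$. By Fubini's theorem, $\int_0^Th\le C\mathcal N$. The function $p$ is an increasing bijection of $(0,\infty)$, and $p(t)/\sqrt t$ is nondecreasing.

For $\kappa>0$ define
$$W_\kappa(z):=\int_0^{\varrho(z)}\max(\kappa,p(t))\,dt,\qquad\tau_\kappa:=\min\{T,p^{-1}(2\kappa)\}.$$
For $t\le T$ we have $\max(\kappa,p(t))\ge\kappa\max(1,\sqrt{t/\tau_\kappa})$. Hence $W_\kappa$ satisfies (6) with the parameters $\frac23\kappa$ and $\tau_\kappa$. Moreover,
$$W_{2\kappa}-W_\kappa\le\kappa\min(\varrho,\tau_\kappa)\quad\text{on }\mathcal B. \tag{14}$$

Let $w_\kappa$ attain the minimum
$$I(\kappa):=\min_{w\in\mathtt{BV}(\Omega;\mathcal B)}\Big\{|w|_{\mathtt{BV}}+\int_\Omega W_\kappa(w)+\Lambda\|w-u\|_{L_1}\Big\}.$$
By the triangle inequality, $E(w_\kappa;\Omega)\le E(w';\Omega)+\Lambda\|w'-w_\kappa\|_{L_1}$ for all competitors $w'$, where $E$ is formed with $W_\kappa$.

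Extend $w_\kappa$ to $\mathbb R^d$ by repeated even reflection. Its variation does not charge the faces of the reflected boxes. Summing the last inequality over these boxes and rescaling, we find that $w_\kappa(\cdot/\Lambda)$ is an almost minimizer for the potential $W_\kappa/\Lambda$.

Cover $\Lambda\Omega$ by $C\Lambda^d$ unit balls. Proposition 5 gives
$$\int_\Omega\min(\varrho(w_\kappa),\tau_\kappa)\le C\Lambda^2\tau_\kappa\kappa^{-2}.$$
Testing $I(2\kappa)$ with $w_\kappa$ and using (14), we obtain $I(2\kappa)-I(\kappa)\le C\Lambda^2\tau_\kappa/\kappa$. These increments are summable, because
$$\sum_{\kappa\in2^{\mathbb Z}}\frac{\tau_\kappa}\kappa=\int_0^T\sum_{\kappa\in2^{\mathbb Z},\ 2\kappa>p(t)}\frac1\kappa\,dt\le4\int_0^T\frac{dt}{p(t)}\le\frac{C\mathcal N}\Lambda .$$

Testing $I(\kappa)$ with $u$ gives
$$I(\kappa)\le|u|_{\mathtt{BV}}+\int_0^T(\kappa+p)a^2\,dt\le|u|_{\mathtt{BV}}+\kappa T|\Omega|+2\Lambda\mathcal N .$$
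Let $\kappa\to0$ here and add the increments. We find $I(2^j)\le|u|_{\mathtt{BV}}+C\Lambda\mathcal N$ for all $j$.

As $j\to\infty$, a subsequence of $w_{2^j}$ converges in $L_1$ to some $v$. This limit is $\mathcal C$-valued, since $\int_\Omega\varrho(w_\kappa)\le I(\kappa)/\kappa$. Lower semicontinuity gives (4). □

**Remark 1.** If $\mathcal C$ is collinear, (13) on $\Omega$ already gives (4) with the error $2\Lambda\|\varrho(u)\|_{L_1}$. This is the classical thresholding argument [5, 7].

## 4. Triple junctions and optimality

We now show that each triple junction allows a saving of total variation of the size permitted by theorem 1.

**Lemma 6.** *Let $v_0$ be as in definition 2. There is a bounded $w\in\mathtt{BV}(\mathbb R^2;\mathbb R^m)$, compactly supported in the unit disc $B_1$, such that $J(v_0+w;B_1)<J(v_0;B_1)$.*

**Proof.** Let $a^1,a^2,a^3$ be the values and $\theta_1,\theta_2,\theta_3$ the angles of the sectors. We first find an index $i$ and a block $l$ such that the two vectors $a^j_l-a^i_l$, $j\ne i$, are nonzero and form an angle $A$ with
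$$\theta_i<\pi,\qquad\theta_i\le\pi-A .$$
Suppose that in some block the three values form a nondegenerate triangle, with angles $A_i$. Then the claim follows from $\sum\theta_i=2\pi=\sum(\pi-A_i)$. Otherwise the values are collinear in each block, and we choose any $i$ with $\theta_i<\pi$. By (A2), in some block $a^i_l$ lies outside the segment joining the other two values. In that block $A=0$.

Write $\theta=\theta_i$ and $p=\tan(\theta/2)$, and rotate so that the $i$th sector is $\{|x_2|<px_1\}$. Let $e_\pm\in\mathbb R^{m_l}$ be the unit vectors pointing from $a^i_l$ to the values across the rays $x_2=\pm px_1$. The vectors $\xi=(e_++e_-)/|e_++e_-|$ and $\xi'=e_+-e_-$ are orthogonal. Define, in block $l$,
$$w_0=(1-x_1)_+(\xi+\epsilon x_2\xi')\ \text{ in the sector},\qquad w_0=0\ \text{ elsewhere}.$$

The support is a triangle of area $p$, in which $|\nabla w_0|=1+O(\epsilon^2)$. On the two rays,
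$$w_0\cdot e_\pm=(1-x_1)_+\big(\cos\tfrac A2+\epsilon px_1(1-\cos A)\big).$$
On a large disc, the right derivative of $J(v_0+tw_0)$ at $t=0$ is $\int|\nabla w_0|$ minus the integrals of $w_0\cdot e_\pm$ along the rays. It therefore equals
$$\frac{\sin\frac\theta2-\cos\frac A2-\frac13\epsilon p(1-\cos A)}{\cos\frac\theta2}+O(\epsilon^2).$$
We have $\sin\frac\theta2\le\cos\frac A2$, with strict inequality if $A=0$. So the derivative is negative for small $\epsilon>0$. Take $t$ small and rescale the support of $tw_0$ into $B_1$. □

**Lemma 7.** *Let $v$ have a triple junction. There are $c,\epsilon_0>0$ with the following property. For every simple function $f:\Omega\to[0,1]$ with $|\{f>0\}|\le\epsilon_0$, there are $\tilde f$ equimeasurable with $f$ and $w\in\mathtt{BV}(\Omega;\mathbb R^m)$ such that*
$$\|w\|\le\tilde f\ \text{ a.e.},\qquad|v+w|_{\mathtt{BV}}\le|v|_{\mathtt{BV}}-c\|f\|_{2,1}.$$

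**Proof.** Let $\bar w$ be given by lemma 6. By convexity we may multiply it by a small factor, so that $\|\bar w\|\le1$. Put $J_1=J(v_0+\bar w;B_1)$ and $J_0=J(v_0;B_1)$, so that $J_1<J_0$.

Write $x=(x',x'')\in\mathbb R^2\times\mathbb R^{d-2}$. For $\rho\le r_0$ consider the tube $T_\rho=\{|x'|\le\rho,\ |x''|\le r_0\}$, and perturb $v_0$ by $\bar w(x'/\rho)\chi_{T_\rho}$. Let $b$ be the measure of $\{|x''|\le r_0\}$, with $b=1$ if $d=2$. The variation in $T_\rho$ changes from $b\rho J_0$ to at most $b\rho J_1+O(\rho^2)$, where the last term comes from the ends of the tube.

For small $r_0$, the map $\Phi$ changes variations by factors arbitrarily close to 1. Fix such an $r_0$. For all small $\rho$ we then obtain $w_\rho$ with
$$\|w_\rho\|\le\chi_{U_\rho},\qquad|v+w_\rho|_{\mathtt{BV}}\le|v|_{\mathtt{BV}}-c|U_\rho|^{1/2},\qquad U_\rho:=\Phi(T_\rho),$$
because $|U_\rho|$ is comparable to $\rho^2$.

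The sets $U_\rho$ are nested and their volume is continuous in $\rho$. So $f$ is equimeasurable with a finite sum $\tilde f=\sum t_j\chi_{U_{\rho_j}}$, where $t_j\ge0$ and $\sum t_j\le1$. Then $\|f\|_{2,1}=\sum t_j|U_{\rho_j}|^{1/2}$. By convexity of the total variation, $w=\sum t_jw_{\rho_j}$ has the required properties. □

The next lemma shows that triple junctions do occur in minimizers. It uses a variant of the paired calibrations of Lawlor and Morgan [11].

**Lemma 8.** *Let either $\ell=1$ and $\mathcal C$ be non-collinear, or consider the Potts model with $n\ge3$. There are $\Lambda_0\ge1$ and $v^*\in\mathtt{BV}(\Omega;\mathcal C)$ with a triple junction such that*
$$|v^*|_{\mathtt{BV}}\le|v|_{\mathtt{BV}}+\Lambda_0\|v-v^*\|_{L_1}\quad\text{for all }v\in\mathtt{BV}(\Omega;\mathcal C). \tag{15}$$

**Proof.** On $\mathcal C$-valued functions, the Potts seminorm is $\sqrt2$ times the Euclidean one. So let $\ell=1$. We describe the construction for $d=2$. For $d>2$ all objects are taken independent of the other variables, and the field $\Xi$ below is completed by zero columns.

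Choose non-collinear $a^1,a^2,a^3\in\mathcal C$ and a linear isometry $O$ of $\mathbb R^2$ onto the span of their differences. Put $e_{ij}=(a^j-a^i)/|a^j-a^i|$. With the origin at the centre of $\Omega$, let the $i$th sector be the set where $a^i\cdot Ox$ is the largest of the three products. The unit normal $\nu_{ij}$ from sector $i$ to sector $j$ satisfies $O\nu_{ij}=e_{ij}$.

Keep the three rays near the origin, and continue them as disjoint smooth arcs that end in segments orthogonal to the sides of $\Omega$. Let $v^*=a^i$ in the three resulting regions.

We define a matrix field $\Xi$ on the arcs and on $\partial\Omega$.

- On the arcs, $\Xi=\chi O+(1-\chi)e_{ij}\otimes\nu_{ij}$. The cut-off $\chi$ equals 1 near the origin and is supported on the initial rays.
- On $\partial\Omega$, $\Xi$ is a cut-off times $e_{ij}\otimes\nu_{ij}$ near each endpoint, with the cut-off equal to 1 around that endpoint. Elsewhere on $\partial\Omega$, $\Xi=0$.

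This field is Lipschitz and has operator norm at most 1. It satisfies $\Xi\nu_{ij}=e_{ij}$ on the arcs and annihilates the normal to $\partial\Omega$. Extend it to a Lipschitz field on $\overline\Omega$, and project its values onto the unit ball of the operator norm.

For $\mathcal C$-valued $v$, the measure $Dv$ consists of rank-one jumps. Hence
$$|v|_{\mathtt{BV}}\ge\int\Xi:Dv=-\int v\cdot\operatorname{div}\Xi,$$
with equality for $v^*$. This gives (15). □

**Theorem 9 (Optimality).** *In the situation of lemma 8, let $\|\cdot\|_X$ be a rearrangement invariant Banach function norm on $\Omega$. Theorem 1 holds with $\|\cdot\|_X$ in place of $\|\cdot\|_{2,1}$ if and only if $\|\cdot\|_{2,1}\le C\|\cdot\|_X$. In particular, it fails for $X=L_2$.*

**Proof.** Sufficiency follows from theorem 1. For necessity, apply lemma 7 to $v^*$, and round $u=v^*+w$ with $\Lambda=\Lambda_0$. Since $\varrho(u)\le\tilde f$, (15) gives
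$$|v^*|_{\mathtt{BV}}\le|v^*|_{\mathtt{BV}}-c\|f\|_{2,1}+C\|f\|_X+\Lambda_0\|f\|_{L_1}.$$
We have $\|f\|_{L_1}\le\epsilon_0^{1/2}\|f\|_{2,1}$, so the last term is absorbed after decreasing $\epsilon_0$. Thus $\|f\|_{2,1}\le C\|f\|_X$ for simple $f$ with values in $[0,1]$ and small support. Homogeneity, a finite partition of $\Omega$ and monotone convergence extend this to all $f$. □

## 5. Existence of an exact penalty representation

In this section (A1)–(A4) hold, and constants may depend on all the data of (2) and on $q$. We say that (2) *has a junction* if $P_{pc}(\phi^*)$ has a triple junction for some solution $\phi^*$.

For an example, take $v^*$ from lemma 8 and $Y=L_1\times\mathbb R$ with the sum norm. Let $F(u)=(u,0)$ and $y^\delta=(v^*,\delta)$. The misfit is at least $\delta^2+2\delta\|u-v^*\|_{L_1}$. By (15), the unique solution of (2) represents $v^*$ whenever $\alpha/\delta$ is small.

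**Lemma 10.**

*(i) Every admissible $\phi$ satisfies*
$$\mathcal F_\alpha(\phi)\ge M_p-C\|\min(1,d_Z(\phi))\|_{2,1}.$$

*(ii) Suppose that (2) has a junction. There are $c,\epsilon_0>0$ such that, for each simple $f:\Omega\to[0,1]$ with $|\{f>0\}|\le\epsilon_0$, some admissible $\phi$ and some $\tilde f$ equimeasurable with $f$ satisfy*
$$d_Z(\phi)\le\tilde f,\qquad\mathcal F_\alpha(\phi)\le M_p-c\|f\|_{2,1}.$$

**Proof.** Let $\mathcal G$ denote $\mathcal F_\alpha$ without the BV term.

(i) Put $f=\min(1,d_Z(\phi))$. We may assume $\mathcal F_\alpha(\phi)\le M_p$, so that $\|d_Z(\phi)\|_{L_2}\le C$. Then
$$\|d_Z(\phi)\|_{L_1}\le\|f\|_{L_1}+C|\{f=1\}|^{1/2}\le C\|f\|_{2,1}.$$
Let $u=P_{pc}(\phi)$. By (5), $\varrho(\pi u)\le Cf$ and $\|\pi u-u\|_{L_1}\le C\|f\|_{2,1}$. Theorem 1, applied to $\pi u$, gives a $\mathcal C$-valued $v$ with
$$|v|_{\mathtt{BV}}+\Lambda\|v-u\|_{L_1}\le|u|_{\mathtt{BV}}+C\Lambda\|f\|_{2,1}.$$

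Let $\psi$ be the feasible function with $P_{pc}(\psi)=v$. Comparing $\psi(x)$ with the point of $Z$ nearest to $\phi(x)$ shows that $|\psi-\phi|\le C(\|v-u\|+d_Z(\phi))$.

Feasible functions are uniformly bounded, and $a^j-b^j\le ja^{j-1}|a-b|$ for $a,b\ge0$ and $j=2,4$. Together with (A4), this gives $\mathcal G(\psi)\le\mathcal G(\phi)+C\|\psi-\phi\|_{L_1}$. For a sufficiently large fixed $\Lambda$ we conclude that
$$M_p\le\mathcal F_\alpha(\psi)\le\mathcal F_\alpha(\phi)+C\|f\|_{2,1}.$$

(ii) Apply lemma 7 to $P_{pc}(\phi^*)$. Let $R$ be a right inverse of the linear part of $P_{pc}$. Put $\phi=\phi^*+t_0Rw$, where $t_0\in(0,1]$ is fixed so that $t_0R$ has norm at most 1. By convexity, the BV term drops by at least $\alpha\beta t_0c\|f\|_{2,1}$. The term $\mathcal G$ rises by at most $C\|f\|_{L_1}\le C\epsilon_0^{1/2}\|f\|_{2,1}$. It remains to decrease $\epsilon_0$. □

**Theorem 11 (Exactness).** *Assume (A1)–(A4). Let $\mathcal K$ have order $s$, and let $1\le q<\infty$.*

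*(i) If $s\le1$, $q\ge2$ and $(s,q)\ne(1,2)$, then every $\lambda\in L_{q'}$ supports an exact penalty representation.*

*(ii) If (2) has a junction and $(s,q)$ is any other pair, then $Q(\lambda,\mu)<M_p$ for all $\lambda$ and $\mu$. In particular, no feasible function minimizes (3).*

*(iii) Let $(s,q)=(1,2)$. For $\mu\ge\|\lambda\|_{L_2}$,*
$$M_p-Q(\lambda,\mu)\le C\exp\big(-c(\mu-\|\lambda\|_{L_2})^2\big).$$
*If (2) has a junction, then for all $\lambda$ and $\mu$,*
$$M_p-Q(\lambda,\mu)\ge c\exp\big(-C(\mu+\|\lambda\|_{L_2})^2\big).$$

**Proof.** Put $\mu_\pm=\mu\pm\|\lambda\|_{L_{q'}}$. By Hölder's inequality, $\mathcal L_\alpha-\mathcal F_\alpha$ lies between $\mu_-\|\mathcal K(\phi)\|_{L_q}$ and $\mu_+\|\mathcal K(\phi)\|_{L_q}$.

(i) Let $f=\min(1,d_Z(\phi))$. If $q>2$, Chebyshev's inequality gives $\|f\|_{2,1}\le\|f^s\|_{2,1}\le C\|f^s\|_{L_q}$. If $q=2$ and $s<1$, then
$$\|f\|_{2,1}^2\le\int_0^1t^{2s-1}|\{f>t\}|\,dt\int_0^1t^{1-2s}\,dt=\frac{\|f^s\|_{L_2}^2}{4s(1-s)}.$$
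In both cases lemma 10(i) gives
$$\mathcal L_\alpha(\phi;\lambda,\mu)\ge M_p+(\mu_--C)\|\mathcal K(\phi)\|_{L_q}.$$
Since $\mathcal L_\alpha=\mathcal F_\alpha$ on feasible functions, the assertion follows for $\mu_->C$.

(iii) For $0<\epsilon\le1$, split the integral that defines $\|f\|_{2,1}$ at $t=\epsilon$. By Cauchy–Schwarz,
$$\|f\|_{2,1}\le\epsilon|\Omega|^{1/2}+\|f\|_{L_2}\sqrt{\log(1/\epsilon)} .$$
Lemma 10(i), with $\epsilon=\exp(-c\mu_-^2)$ and $c$ small, gives the upper bound.

For the lower bound, take nested sets with $|A_j|=4^{-j}\epsilon_0$, and let $f=\sum_{j=0}^{k-1}2^{j-k}\chi_{A_j}$. Then $0\le f\le1$ and
$$\|f\|_{2,1}=\sqrt{\epsilon_0}\,k\,2^{-k},\qquad\|f\|_{L_2}\le2\sqrt{\epsilon_0k}\;2^{-k}.$$
Lemma 10(ii) yields $M_p-Q(\lambda,\mu)\ge2^{-k}(ck-C\mu_+\sqrt k)$. Choose the least integer $k\ge1$ with $c\sqrt k\ge2C\mu_+$.

(ii) The pair $(1,2)$ is covered by (iii). For the other pairs, lemma 10(ii) with $f=t\chi_A$ gives
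$$M_p-Q(\lambda,\mu)\ge ct|A|^{1/2}-C\mu_+t^s|A|^{1/q}.$$
If $s>1$, the right-hand side is positive for small $t$. If $q<2$, it is positive for small $|A|$. □

**Remark 2.** The square-root constraint of [9] corresponds to $(s,q)=(\frac12,2)$, so it is exact under (A1)–(A4). The smooth constraint of [1] corresponds to $(1,2)$. At a junction it still has no duality gap, but the dual problem has no solution. Exactness is restored, with the same smooth $\mathcal K$, by using any $q>2$. The double wells of [1, remark 2] have $s\ge2$, and at a junction their analogues are exact for no $q$.

**Remark 3.** The algorithm of [1, section 4] stops at a feasible function that minimizes (3) up to a tolerance $\epsilon^*$. By (iii), at a junction this requires $\mu+\|\lambda\|_{L_2}$ to be at least of order $\sqrt{\log(1/\epsilon^*)}$ as $\epsilon^*\to0$.

**Remark 4.** The negative statements do not concern scalar parameters, to which remark 1 applies. Nor do they concern the two independent binary coefficients of [1, appendix A], which are regularized separately and can be thresholded one at a time.

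## 6. Conclusions

For the Euclidean total variation on a box, the cost of rounding to a finite set has two regimes. It is controlled by the $L_1$-norm of the distance to the set when the values are collinear. For every other finite set the optimal rearrangement invariant norm is $L_{2,1}$, in every dimension $d\ge2$. The exponent 2 is the codimension of the junctions, and the second index 1 reflects the addition of savings at different amplitudes. As a result, the $L_2$ sharp Lagrangian with a constraint of order 1 misses exactness at a junction by a logarithm.

We have not treated general Lipschitz domains, anisotropic total variations, or componentwise seminorms that violate (A2). Assumption (A4) is stronger than the continuity assumed in [1], and we do not claim it for the diffusion coefficient in optical tomography. Finally, theorem 1 is an existence result and does not provide an efficient rounding algorithm.

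## Appendix A. Proof of proposition 3

We follow the scheme of [15, 16]. Let $k=d-2\ge1$. In this appendix $s$ denotes a radius and $\delta$ a small constant, and constants may depend on $\varepsilon$.

For a finite measure $\nu$ put
$$b_\nu(x,s):=\inf_A\ s^{-k-2}\int_{B_s(x)}\operatorname{dist}(y,A)^2\,d\nu(y),$$
where $A$ runs over the affine $k$-planes. We use the following result, which is [14, theorem 1.1] with exponent 2, rescaled.

**Discrete Reifenberg theorem.** *Let $B_{r_j}(x_j)\subset B_{2t}(z)$ be disjoint balls, and let $\nu=\sum r_j^k\delta_{x_j}$. Suppose that*
$$\int_{B_\rho(p)}\int_0^\rho b_\nu(y,s)\,\frac{ds}s\,d\nu(y)\le\mathcal J\rho^k$$
*for every ball $B_\rho(p)\subset B_{2t}(z)$. Then $\nu(B_t(z))\le C_R\max(1,\mathcal J^{1/2})\,t^k$, where $C_R=C_R(d)\ge1$.*

*Step 1: approximation by planes.* We claim that, for $x\in S_h$ and $h\le s\le1/8$,
$$b_\nu(x,s)\le Cs^{-k}\int_{B_s(x)}\Delta(y,2s)\,d\nu(y). \tag{A.1}$$

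Let $a_1\ge\dots\ge a_d$ be the eigenvalues of the second moment matrix of $\nu|_{B_s(x)}$ about its barycentre. Let $\xi_i$ be corresponding orthonormal eigenvectors, and $V=\xi_d^\perp$. Then $s^{k+2}b_\nu(x,s)\le2a_{d-1}$. For $\sigma$-a.e. $z$,
$$\int_{B_s(x)}[z-y]_z^2\,d\nu(y)\ge\sum_ia_i[\xi_i]_z^2\ge a_{d-1}|G(z)\Pi_V|^2 .$$
Integrate over $z\in B_s(x)\subset B_{2s}(y)$ with respect to $\sigma$. Then (7) and $\mathcal T(x,s)\ge\varepsilon$ give (A.1).

*Step 2: packing when the density drops little.* There is $\delta_1>0$ with the following property. Let $r\le1/20$, and let $B_{r_j}(x_j)$ be finitely many disjoint balls with
$$x_j\in S_h\cap B_r(x),\qquad h\le r_j\le r,\qquad\Theta(x_j,20r)-\Theta(x_j,r_j)\le\delta_1 .$$
Then $\sum r_j^k\le C_Rr^k$.

To see this, put $\nu_t=\sum_{r_j\le t}r_j^k\delta_{x_j}$ and
$$M=\sup\{t^{-k}\nu_t(B_t(z)):\ z\in\mathbb R^d,\ 0<t\le r\}<\infty .$$
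Fix $z$ and $t$. Let $\nu=\nu_t|_{B_t(z)}$, and let $\nu^s$ be the part of $\nu$ with $r_j\le s$. Then $\nu^s(B_s(y))\le Ms^k$ for all $y$ and $s$.

By disjointness, $b_\nu(x_j,s)=0$ for $s\le r_j$. For $s>r_j$, all atoms of $\nu$ in $B_s(x_j)$ belong to $\nu^s$. For $\rho\le2t$, (A.1) and Fubini's theorem therefore give
$$\int_{B_\rho(p)}\int_0^\rho b_\nu\,\frac{ds}s\,d\nu\le CM\sum_j r_j^k\int_{r_j}^\rho\Delta(x_j,2s)\,\frac{ds}s\le CM^2\delta_1\rho^k .$$
The sum runs over the atoms of $\nu^\rho$ in $B_{2\rho}(p)$. Each inner integral telescopes to at most $\Theta(x_j,8\rho)-\Theta(x_j,4r_j)\le\delta_1$.

The Reifenberg theorem now gives $M\le C_R\max(1,C\sqrt{\delta_1}M)$. For small $\delta_1$ this forces $M\le C_R$, which proves the claim.

*Step 3: points of high density.* For each $\rho\in(0,1)$ there are $\delta>0$, $\zeta\in(0,\rho)$ and $r_*\in(0,1/20]$ with the following property. Suppose that $y\in S_h$, $h/\zeta\le s\le r_*$ and $\Theta(y,s)\le\vartheta-\delta_1$. Then the set
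$$H=\{x\in B_{2s}(y):\ \Theta(x,s)>\vartheta-\delta,\ \ \Theta(x,20s)\le\vartheta\}$$
lies within distance $\rho s$ of an affine $(k-1)$-plane.

Otherwise there are $x_0,\dots,x_k\in H$, each at distance at least $\rho s$ from the affine hull of its predecessors. Let $V_0$ be the span of the vectors $x_i-x_0$, and let $B=B_{3s}(y)\subset B_{5s}(x_i)$. By (7), $\int_B[z-x_i]_z^2\,d\sigma\le C\delta s^{d+1}$. Taking differences and linear combinations gives
$$\int_B|G\Pi_{V_0}|^2\,d\sigma\le C_\rho\delta s^{d-1}.$$

Write $y-x_0=p+as\,\xi$, where $p\in V_0$, $\xi\perp V_0$ is a unit vector, and $0\le a\le2$. For $z\in B_{\zeta s}(y)$,
$$as[\xi]_z\le[z-x_0]_z+\zeta s+2s|G(z)\Pi_{V_0}| .$$
Test $\mathcal T(y,\zeta s)\ge\varepsilon$ with the hyperplane $V_0+\mathbb R\xi$. This gives
$$\varepsilon a^2\le C\zeta^2+C_\rho\zeta^{1-d}\delta .$$
Integrating (8) along the segment from $x_0$ to $y$, we obtain
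$$|\Theta(y,s)-\Theta(x_0,s)|\le C\big(a+C_\rho\sqrt\delta+r_*\big).$$
Choose $\zeta$ and $r_*$ small, and then $\delta<\delta_1/2$ small, so that the right-hand side is less than $\delta_1/2$. This contradicts $\Theta(x_0,s)-\Theta(y,s)>\delta_1-\delta$.

*Step 4: induction on the density.* Let $\rho\le1/20$, to be fixed below, and take $\delta,\zeta,r_*$ from step 3. We may assume $h\le r_*$, since otherwise the proposition is trivial.

Let $M(\vartheta)$ be the supremum of $(h/r)^k\,\#\Sigma$ over all $r\in[h,r_*]$ and all $h$-separated sets $\Sigma\subset S_h$ that lie in a ball of radius $r$ and satisfy $\Theta(\cdot,20r)\le\vartheta$ on $\Sigma$. This number is finite, and it vanishes for $\vartheta\le0$.

Consider such $\Sigma$ and $r$. If $r\le h/\zeta$, then $\#\Sigma\le C_\zeta$. Otherwise, for $y\in\Sigma$ let $r_y$ be the largest $s\in[h/\zeta,r]$ with $\Theta(y,s)\le\vartheta-\delta_1$. Put $r_y=h/\zeta$ if there is no such $s$.

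We select points $x_j\in\Sigma$, with radii $r_j=r_{x_j}$, such that
$$\Sigma\subset\bigcup_jB_{2r_j}(x_j),\qquad\sum_j r_j^k\le C_Rr^k .$$
If some $r_y$ equals $r$, that point alone suffices. If not, $\Theta(y,r_y)\ge\vartheta-\delta_1$ for all $y\in\Sigma$, by continuity. We then choose disjoint balls $B_{r_j}(x_j)$ greedily in order of decreasing radius, and apply step 2.

If $r_j=h/\zeta$, the ball $B_{2r_j}(x_j)$ contains at most $C_\zeta$ points of $\Sigma$. If $r_j>h/\zeta$, step 3 applies with $y=x_j$ and $s=r_j$, and $\rho r_j\ge h$. The points of $\Sigma\cap B_{2r_j}(x_j)$ then fall into two classes.

- Those with $\Theta(\cdot,r_j)>\vartheta-\delta$ lie in $H$. They are covered by $C(d)\rho^{1-k}$ balls of radius $\rho r_j$.
- The others satisfy $\Theta(\cdot,20\rho r_j)\le\vartheta-\delta$. They are covered by $C(d)\rho^{-d}$ balls of radius $\rho r_j$.

Summing over $j$ gives
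$$M(\vartheta)\le C(d)C_R\,\rho\,M(\vartheta)+C_{\rho,\zeta}\big(1+M(\vartheta-\delta)\big).$$
Fix $\rho=\rho(d)$ so that $C(d)C_R\rho\le1/2$. Then $M(\vartheta)\le C(1+M(\vartheta-\delta))$. Since $\Theta\le C$, a bounded number of iterations bounds $M$ uniformly in $\vartheta$ and $h$. Covering the unit ball by balls of radius $r_*$ completes the proof. □

## References

[1] Agnelli J P, De Cezaro A and Leitão A 2018 A regularization method based on level sets and augmented Lagrangian for parameter identification problems with piecewise constant solutions *Inverse Problems* **34** 125003

[2] Ambrosio L, Fusco N and Pallara D 2000 *Functions of Bounded Variation and Free Discontinuity Problems* (Oxford: Clarendon)

[3] Brakke K and Morgan F 1998 Instability of the wet X soap film *J. Geom. Anal.* **8** 749–67

[4] Burachik R S, Iusem A N and Melo J G 2010 Duality and exact penalization for general augmented Lagrangians *J. Optim. Theory Appl.* **147** 125–40

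[5] Burger M, Dong Y and Hintermüller M 2012 Exact relaxation for classes of minimization problems with binary constraints (arXiv:1210.7507)

[6] Chambolle A, Cremers D and Pock T 2012 A convex approach to minimal partitions *SIAM J. Imaging Sci.* **5** 1113–58

[7] Chan T F, Esedoḡlu S and Nikolova M 2006 Algorithms for finding global minimizers of image segmentation and denoising models *SIAM J. Appl. Math.* **66** 1632–48

[8] De Cezaro A, Hafemann E and Leitão A 2026 A piecewise constant levelset approach for semi-blind deconvolution: application to barcode decoding (arXiv:2606.01156)

[9] De Cezaro A, Leitão A and Tai X C 2013 On piecewise constant level-set (PCLS) methods for the identification of discontinuous parameters in ill-posed problems *Inverse Problems* **29** 015003

[10] De Lellis C, Marchese A, Spadaro E and Valtorta D 2018 Rectifiability and upper Minkowski bounds for singularities of harmonic Q-valued maps *Comment. Math. Helv.* **93** 737–79

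[11] Lawlor G and Morgan F 1994 Paired calibrations applied to soap films, immiscible fluids, and surfaces or networks minimizing other norms *Pacific J. Math.* **166** 55–83

[12] Lellmann J, Lenzen F and Schnörr C 2013 Optimality bounds for a variational relaxation of the image partitioning problem *J. Math. Imaging Vis.* **47** 239–57 (arXiv:1112.0974)

[13] Leonardi G P 2001 Infiltrations in immiscible fluids systems *Proc. R. Soc. Edinburgh* A **131** 425–36

[14] Miśkiewicz M 2018 Discrete Reifenberg-type theorem *Ann. Acad. Sci. Fenn. Math.* **43** 3–19 (arXiv:1612.02461)

[15] Naber A and Valtorta D 2017 Rectifiable-Reifenberg and the regularity of stationary and minimizing harmonic maps *Ann. Math.* **185** 131–227

[16] Naber A and Valtorta D 2020 The singular structure and regularity of stationary varifolds *J. Eur. Math. Soc.* **22** 3305–82

[17] Novack M 2023 Regularity for minimizers of a planar partitioning problem with cusps (arXiv:2305.11865)

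[18] Rockafellar R T and Wets R J-B 1998 *Variational Analysis* (Berlin: Springer)

[19] Taylor J E 1976 The structure of singularities in soap-bubble-like and soap-film-like minimal surfaces *Ann. Math.* **103** 489–539

[20] Wellington J 2026 Isoperimetric clusters with a liquid phase (arXiv:2609.32145)

[21] White B 1996 Existence of least-energy configurations of immiscible fluids *J. Geom. Anal.* **6** 151–61
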